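# Tight tradeoffs for the Boolean hidden shift problem and the Even–Mansour cipher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden shift of a random Boolean function $f$ on $n$ bits can be found with two quantum queries to the shifted function if $f$ is completely known, and with $O(n)$ queries to both functions if $f$ is a black box. We determine the whole tradeoff between these two results. With $k$ queries to the shifted function, where $2\le k\le n$, finding or even detecting the shift takes $\Theta(k\,2^{n/(k+1)})$ queries to $f$. The same bound holds for the one-round Even–Mansour cipher when the cipher, the public permutation and their inverses can all be queried in superposition. In particular, this cipher withstands $o(n/\log n)$ superposition queries together with polynomially many queries to the public permutation, and this threshold is optimal. We also study running time. The shift of a random Boolean function can be found with $k$ queries in time $2^{O(n/\log k)}$, and a reduction from learning parity with noise gives evidence that this is optimal.

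## 1 Introduction

Simon's algorithm [Sim97] is the source of many exponential quantum speedups, and of many quantum attacks on symmetric cryptography. In a typical application, a public function is compared with a copy of itself whose argument has been shifted by a secret.

**Problem 1** (Boolean hidden shift problem for random functions). Let $f\colon\mathbb Z_2^n\to\mathbb Z_2$ and $s\in\mathbb Z_2^n$ be uniformly random. Given oracles for $f$ and for $f_s(x):=f(x+s)$, find $s$.

The two oracles are different resources. Evaluating $f$ is local computation, while evaluating $f_s$ requires access to whoever holds the secret. We call queries to $f$ *offline* and queries to $f_s$ *online*. A *$(k,T)$-algorithm* is a quantum circuit with at most $k$ online and at most $T$ offline queries, interleaved arbitrarily.

Two extreme cases have been studied.

- Gavinsky, Roetteler and Roland [GRR11] solve Problem 1 in polynomial time with $k,T=O(n)$.
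- Childs, Kothari, Ozols and Roetteler [CKOR13] solve it with $k=2$, by a measurement that depends on the entire truth table of $f$.

The latter authors point out that the two results are not directly comparable, and they ask what can be said about time complexity. The same issue arises for the cipher of Even and Mansour [EM97].

**Problem 2** (Even–Mansour key recovery). Let $P$ be a uniformly random permutation of $\mathbb Z_2^n$, let $s,s'$ be independent uniform keys, and let $E(x):=P(x+s)+s'$. Given offline oracles for $P^{\pm1}$ and online oracles for $E^{\pm1}$, find $s$.

Each problem also has a *detection* version. There the task is to distinguish the online oracle from an independent random function or permutation, and the *advantage* is the difference of the two acceptance probabilities.

Kuwakado and Morii [KM12] solved Problem 2 with $O(n)$ queries, so the cipher is regarded as broken by superposition queries. To our knowledge, earlier lower bounds are of two kinds. Kawachi and Naito [KN23] count the two oracles together and obtain $\Omega(n)$. Alagic, Bai, Katz and Majenz [ABKM22] obtain an exponential bound when all online queries are classical. Neither result excludes a polynomial-time attack with two superposition queries. Attacks with so few queries do exist for other constructions [BS24].

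We prove the following.

- **The tradeoff.** For $2\le k\le n$, Problems 1 and 2 and their detection versions all have offline query complexity $\Theta(k\,2^{n/(k+1)})$, with absolute constants (Theorem 11). Thus every two-query algorithm needs $\Omega(2^{n/3})$ lookups in the truth table, and polynomially many offline queries suffice exactly when $k=\Omega(n/\log n)$.
- **A faster algorithm.** Problem 1 can be solved with $k$ online queries in time $2^{O(n/\log k)}$ (Theorem 12).
- **A reduction from learning parity with noise (LPN).** Any algorithm for Problem 1 with $k$ online queries gives, with polynomial overhead, an algorithm for constant-noise LPN with success probability $2^{-O(k)}$ (Theorem 14). So polynomial time requires $\Omega(n)$ online queries unless LPN is much easier than currently known.

The closest earlier results concern Haar-random objects. The threshold $n/\log n$ is known for keyed copies of a common Haar state [AGL24] (see [CCS24] for one copy), and for a keyed Haar unitary without inverse queries [ABGL24]. In those models a query never removes anything from the oracle's record. A query to a classical function can undo an earlier query, and our optimal algorithm relies on this.

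Our lower bound uses compressed oracles [Zha19] and a map from the ideal experiment to the real one. So do [ABGL24] and the recent security proof for *two*-round Even–Mansour [ACMT26]. Our map is far from an isometry, and the exponent $k+1$ comes from its norm. For permutations we use the soundness of Carolan's compressed permutation oracle [Car25], in the sharp form proved by Carolan and Majenz [CM26].

Sect. 2 fixes notation. Sect. 3 proves the lower bound and Sect. 4 gives the matching algorithm. Sect. 5 concerns time complexity, and Sect. 6 lists open questions. Four longer arguments appear in the appendices.

## 2 Preliminaries

Throughout, $N:=2^n$ and $n$ is sufficiently large. We write the response register of each oracle in the Fourier basis, so a query to a function $g$ acts as $|x,c\rangle\mapsto(-1)^{c\cdot g(x)}|x,c\rangle$.

### 2.1 Fourier analysis

Following [CKOR13], let
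$$\hat F(w):=\frac1N\sum_x(-1)^{w\cdot x+f(x)},\qquad (F*F)(t):=\frac1N\sum_x(-1)^{f(x)+f(x+t)}.$$
One offline query prepares $|f\rangle:=\sum_w\hat F(w)|w\rangle$. One online query prepares $|f_s\rangle=\sum_w(-1)^{s\cdot w}\hat F(w)|w\rangle$. The distribution $\mu:=\hat F^2$ satisfies
$$N\mu^{*k}(w)=\sum_t(-1)^{w\cdot t}(F*F)(t)^k.$$

Call $f$ *$\delta$-typical* if $\sum_t(F*F)(t)^2\le1/\delta$ and $\sum_{t\ne0}(F*F)(t)^4\le\delta$. By Plancherel's identity, such a function satisfies
$$\|\mu\|_2^2\le\frac1{\delta N},\qquad \mathbb E_w\bigl(N\mu^{*k}(w)-1\bigr)^2\le\delta\quad\text{for all }k\ge2.\tag{1}$$

**Lemma 1.** Let $f,f'$ be independent and uniform, either among all Boolean functions or among the balanced ones. Then $f$ is $\delta$-typical with probability $1-O(\delta+1/(\delta N))$, and $\mathbb E\langle f|f'\rangle^4=O(N^{-2})$.

*Proof.* For fixed $j\ge1$, a product of $2j$ signs $(-1)^{f(x)}$ at distinct points has mean $0$ in the first case, and mean $(-1)^j\binom{N/2}{j}/\binom N{2j}=O(N^{-j})$ in the second.

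For $t\neq0$, the number $(F*F)(t)$ is an average of $N/2$ signs, one for each pair $\{x,x+t\}$. The number $\langle f|f'\rangle$ is an average of $N$ signs. In either average, a product of two distinct terms has mean $O(N^{-2})$, and a product of four has mean $O(N^{-4})$. So the second and fourth moments of either average are $O(N^{-1})$ and $O(N^{-2})$. Now apply Markov's inequality. ∎

### 2.2 Polynomials as quantum states

For a finite set $\Omega$, let $\mathcal P(\Omega)$ be the space of polynomials in variables $z_\omega$, $\omega\in\Omega$. We give it the bosonic inner product, for which the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. Then $\partial/\partial z_\omega$ is the adjoint of multiplication by $z_\omega$, and $\mathcal P(\Omega)=\mathcal P(R)\otimes\mathcal P(\Omega\setminus R)$ for $R\subseteq\Omega$.

Let $\mathcal P_{a,b}\subset\mathcal P(\Omega)\otimes\mathcal P(\Omega)$ consist of the polynomials $\xi(z,z')$ of degree at most $a$ in $z$ and at most $b$ in $z'$. Coefficients may lie in the state space of an algorithm.

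**Lemma 2.** On $\mathcal P_{a,b}$, the map $\xi(z,z')\mapsto\xi(z,z)$ has squared norm at most $\binom{a+b}b$.

*Proof.* The normalized monomial with exponents $(\gamma-\beta,\beta)$ is sent to $\binom\gamma\beta^{1/2}$ times the normalized monomial with exponent $\gamma$. By Cauchy–Schwarz, it suffices to bound the sum of $\binom\gamma\beta$ over the admissible $\beta$. With $d:=|\gamma|\le a+b$, this sum is
$$\sum_{i=d-a}^b\binom di\le\sum_i\binom di\binom{a+b-d}{b-i}=\binom{a+b}b.\qquad∎$$

## 3 The lower bound

In this section $2\le k\le T$, and
$$B:=\binom{T+k}k,\qquad \eta:=\frac{k^3\,2^k\,TB}{N}\le\frac1N\Bigl(\frac{55\,T}k\Bigr)^{k+1}.\tag{2}$$
The inequality follows from $B\le(2eT/k)^k$ and $k^4\le5^k$.

**Theorem 3.** In Problems 1 and 2, every $(k,T)$-algorithm has success probability $O(\sqrt\eta)$ and detection advantage $O(\sqrt\eta)$. In Problem 1, the success probability is also at most $289\,k^2TB/N$.

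### 3.1 Local oracles

The following notion covers both functions and permutations.

**Definition 4.** Let $\mathbb Z_2^n$ act on a finite set $\Omega$, with the action written $\omega\mapsto\omega+s$. A *local oracle* assigns to each query label $q$ a set $R_q\subseteq\Omega$ and a unitary $U_q$ on $\mathcal P(R_q)$ such that:

1. $U_q$ fixes every monomial in $\mathcal P(R_q)$ of degree at least two;
2. the $N$ translates $R_q+s$ are pairwise disjoint.

The oracle holds a private register $\mathcal P(\Omega)$ in the initial state $1$, and a query applies $\sum_q|q\rangle\langle q|\otimes U_q$. Its *shift by $s$* uses $\tau_sU_q\tau_s$ in place of $U_q$, where $\tau_s$ substitutes $z_{\omega+s}$ for $z_\omega$.

We write $V_q:=U_q-I$. This operator has norm at most $2$. It annihilates monomials of degree at least two in the variables of $R_q$, and its image has degree at most one in these variables.

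A random Boolean function is a local oracle. Take $\Omega=\mathbb Z_2^n$ and $R_{(x,c)}=\{x\}$. Let $U_{(x,0)}=I$, and let $U_{(x,1)}$ exchange $1$ and $z_x$. Identifying $\prod_{x\in X}z_x$ with the character $f\mapsto(-1)^{\sum_{x\in X}f(x)}$ gives exactly the purified oracle for $f$. Its shift by $s$ is the oracle for $f_s$.

In Problem 2 we may assume $s'=s$. An attacker on this variant can simulate the original problem, in both the real and the ideal experiment, by adding a random constant to the output of the cipher. When $s'=s$,
$$E^{\pm1}(x)+x=P^{\pm1}(x+s)+(x+s).$$
So, up to query-free operations, the online oracle is the shift by $s$ of the oracle for the pair of functions $x\mapsto P^{\pm1}(x)+x$.

**Lemma 5.** There is a local oracle with labels $(\pm,x,c)$ and $\tau_sU_{(\pm,x,c)}\tau_s=U_{(\pm,x+s,c)}$ that has the following property. Any $Q$-query algorithm distinguishes it from the oracle for $x\mapsto P^{\pm1}(x)+x$, with $P$ uniform, with advantage $O(\sqrt{Q^3/N})$.

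The proof is in Appendix A. Since $k\ge2$, we have $B\ge T^2/2$, so this error is $O(\sqrt\eta)$ for $Q\le T+k$. We apply the lemma once in the real experiment, and once to each permutation in the ideal experiment. It therefore suffices to prove Theorem 3 for local oracles.

### 3.2 Merging two oracles

Fix a local oracle and a $(k,T)$-algorithm with all measurements deferred. We compare two experiments.

- In the *real* experiment there is one private register, and online queries use the shift by $s$. Call the final state $\psi_s$.
- In the *ideal* experiment there are two private registers. Offline queries apply $U_q$ to variables $z$, and online queries apply $U_q$ to variables $z'$. The final state $\phi\in\mathcal P_{T,k}$ does not depend on $s$.

Let $J_s$ be the substitution $z'_\omega\mapsto z_{\omega+s}$. By Lemma 2, $\|J_s\|^2\le B$ on $\mathcal P_{T,k}$.

The map $J_s$ commutes with a query unless the other register has a variable at the queried location. That variable is pinned down by the query, so only the remaining variables contribute substantially to the norm of $J_s$. This saves a factor of about $T$ and makes the bound tight.

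**Lemma 6.** $\bigl(\mathbb E_s\|\psi_s-J_s\phi\|^2\bigr)^{1/2}\le16k\sqrt{TB/N}$.

*Proof.* Put $B':=\binom{T+k-2}{k-1}\le kB/T$. Consider an offline query, and let $\xi\in\mathcal P_{T-1,k}$ be the component of the preceding ideal state with label $q$.

Factor $J_s=J^{\rm in}\otimes J^{\rm out}$, where $J^{\rm in}$ acts on the variables $z_\omega$ and $z'_{\omega+s}$ with $\omega\in R_q$. Then
$$\Delta_s:=U_qJ_s-J_sU_q=(V_qJ^{\rm in}-J^{\rm in}V_q)\otimes J^{\rm out}.$$
Write $\xi=\sum_j\xi_{s,j}$, where $\xi_{s,j}$ has degree exactly $j$ in the variables $z'_\omega$ with $\omega\in R_q+s$. We have $\Delta_s\xi_{s,0}=0$, since $J^{\rm in}$ acts as the identity on this part.

Let $j\ge1$. Both terms of $\Delta_s$ annihilate monomials of degree at least two in the variables $z_\omega$, $\omega\in R_q$. On the rest of $\xi_{s,j}$, the map $J^{\rm in}$ acts on $\mathcal P_{1,j}$ and the map $J^{\rm out}$ acts on $\mathcal P_{T-1,k-1}$. Lemma 2 gives
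$$\|\Delta_s\xi_{s,j}\|^2\le16(j+1)B'\|\xi_{s,j}\|^2.$$
In the variables of $R_q$, the vector $\Delta_s\xi_{s,j}$ has degrees in $\{0,1,2\}$ if $j=1$, and in $\{j,j+1\}$ otherwise. So these vectors are orthogonal for distinct $j$ of equal parity, and
$$\|\Delta_s\xi\|^2\le64B'\sum_jj\|\xi_{s,j}\|^2.$$
The translates of $R_q$ are disjoint and $\xi$ has degree at most $k$ in $z'$. Hence $\sum_{s,j}j\|\xi_{s,j}\|^2\le k\|\xi\|^2$. Different labels $q$ are orthogonal, so the mean squared error of an offline query is at most $64kB'/N$.

The map $\tau_sJ_s$ is $J_s$ with the two registers exchanged. The same argument therefore bounds the mean squared error of an online query by $64TB'/N$.

Finally, $J_s$ maps the ideal initial state to the real one and commutes with the algorithm's own gates. Since the real evolution is unitary, the errors add, and the total is at most
$$8\bigl(T\sqrt k+k\sqrt T\bigr)\sqrt{B'/N}\le16k\sqrt{TB/N}.\qquad∎$$

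### 3.3 Finding and detecting the shift

For detection we need one more fact: on average over $s$, merging barely increases the weight of any outcome.

**Lemma 7.** For every projector $\Pi$ on the algorithm's registers, $\mathbb E_s\|J_s\Pi\phi\|^2\le\|\Pi\phi\|^2+96\eta$.

The proof expands $J_s^\dagger J_s$ in derivatives and bounds their growth one query at a time. It is given in Appendix B.

*Proof of Theorem 3.* Let $\Pi_s$ project onto output $s$. By Lemma 2,
$$\mathbb E_s\|\Pi_sJ_s\phi\|^2\le\frac BN\sum_s\|\Pi_s\phi\|^2\le\frac BN.$$
With Lemma 6, the square root of the success probability is at most $17k\sqrt{TB/N}$.

Next let $p_{\rm real}$ and $p_{\rm ideal}$ be the acceptance probabilities of a distinguisher. Lemmas 6 and 7 give $\sqrt{p_{\rm real}}\le\sqrt{p_{\rm ideal}}+26\sqrt\eta$, and hence $p_{\rm real}-p_{\rm ideal}\le52\sqrt\eta$. The same argument for rejection bounds the opposite difference. ∎

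## 4 An optimal algorithm

**Theorem 8.** Fix $\varepsilon>0$. For every $k\ge2$, Problems 1 and 2 can be solved with probability at least $1-\varepsilon$ using $k$ parallel online queries and $O_\varepsilon(kN^{1/(k+1)})$ offline queries. The same resources give detection advantage at least $1-\varepsilon$.

For Problem 2, let $f$ be the first output bit of $P$, which is a uniformly random balanced function. The first output bit of $E$ is $f_s$ plus a constant, and that constant only changes a global phase. By Lemma 1, in both problems we may assume that $f$ is $\delta$-typical for a small constant $\delta$ depending on $\varepsilon$.

### 4.1 Mixing online and offline copies

Let $L:=\lceil N^{1/(k+1)}\rceil$. We use a $k\times L$ array of $n$-qubit registers, with basis states $y=(y_{i,l})$. A *transversal* $j\in[L]^k$ selects one register in each row. Put
$$\sigma_j(y):=\sum_{i=1}^ky_{i,j_i},\qquad\hat F(y):=\prod_{i,l}\hat F(y_{i,l}),\qquad|\Psi\rangle:=|f\rangle^{\otimes kL}=\sum_y\hat F(y)|y\rangle.$$

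Prepare one copy of $|f_s\rangle$ and $L-1$ copies of $|f\rangle$ in each row. Prepare a uniform superposition over $j$, and swap the online copies into the positions selected by $j$. The state is now
$$L^{-k/2}\sum_{y,j}\hat F(y)(-1)^{s\cdot\sigma_j(y)}|y\rangle|j\rangle.\tag{3}$$

Let $Z_w(y)$ count the transversals with $\sigma_j(y)=w$. Controlled on $y$, map the uniform superposition of these transversals to $|w\rangle$. This step, familiar from [BCvD05], costs no queries. With $\lambda:=L^k/N$, the result is
$$\frac1{\sqrt N}\sum_w(-1)^{s\cdot w}|\theta_w\rangle|w\rangle,\qquad|\theta_w\rangle:=\sum_y\hat F(y)\sqrt{Z_w(y)/\lambda}\;|y\rangle.\tag{4}$$
Note that $\|\theta_w\|^2=N\mu^{*k}(w)$. If we can convert each $|\theta_w\rangle$ to $|\Psi\rangle$, a Hadamard transform reveals $s$.

### 4.2 Rejection sampling on the array

We convert $|\Psi\rangle$ to $|\theta_w\rangle$ by quantum rejection sampling [ORR13], and run the conversion backwards. The gain comes from reflecting about $|\Psi\rangle$ with about $\sqrt{kL}$ queries, although preparing it takes $kL$. The same balance of costs appears in Ambainis's quantum walk [Amb07].

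**Lemma 9.** Let $0<\epsilon\le1/8$, let $h\ge1$ be an integer, and let $\vartheta:=3^{-h}\pi/2$. Let $A_0$ be a unitary on the array and a flag qubit. Write the part of $A_0|\Psi\rangle|0\rangle$ with flag $1$ as $\sin\vartheta\,|m\rangle|1\rangle$.

There is a circuit $A$, made of $A_0^{\pm1}$, fixed gates, and $O(3^h\sqrt{kL}\log(1/\epsilon))$ offline queries, such that
$$\bigl|\|m\|-1\bigr|\le\epsilon\quad\Longrightarrow\quad\bigl\|A|\Psi\rangle|0\rangle-|m\rangle|1\rangle\bigr\|=O(\sqrt\epsilon).$$
Ancillas in the state $|0\rangle$ are suppressed.

This is a version of the recursive amplitude amplification of [HMW03, MNRS11] that keeps track of the final state. We prove it in Appendix C.

To apply it, we discard the few arrays with many solutions. Put $M:=(1+\lambda)/\delta^2$, and obtain $|m_w\rangle$ from $|\theta_w\rangle$ by deleting the terms with $Z_w(y)>M$.

**Lemma 10.** We have $\mathbb E_w\|\theta_w-m_w\|^2\le\delta$ and $\mathbb E_w(\|m_w\|-1)^2\le4\delta$.

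*Proof.* Measuring (4) gives the same distribution as drawing the entries of $y$ independently from $\mu$, drawing $j$ uniformly, and setting $w=\sigma_j(y)$.

Fix $j'\neq j$, and condition on all entries except the two selected in one row where $j$ and $j'$ differ. This shows that
$$\Pr[\sigma_{j'}=\sigma_j]\le\max_v(\mu*\mu)(v)\le\|\mu\|_2^2.$$
By (1), the mean of $Z_w(y)$ is at most $1+\lambda/\delta$. Thus $\Pr[Z_w(y)>M]\le\delta$, which is the first claim. The second follows from the first, from (1), and from $|\sqrt u-1|\le|u-1|$ for $u\ge0$. ∎

*Proof of Theorem 8.* Let $h$ be least such that $\vartheta\le\sqrt{\lambda/M}$. Since $\lambda\ge1/L$, we have $3^h=O_\delta(\sqrt L)$.

Controlled on $w$ and $y$, let $A_0$ rotate the flag so that its amplitude on $|1\rangle$ is $\sin\vartheta\sqrt{Z_w(y)/\lambda}$ when $Z_w(y)\le M$, and zero otherwise. This amplitude is at most one, and $A_0$ makes no queries. Apply Lemma 9 with $\epsilon=\delta^{1/3}$. We obtain circuits $A^{(w)}$ that can be run coherently in $w$, since only $A_0$ depends on $w$.

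By Lemma 10, the condition $|\|m_w\|-1|\le\epsilon$ fails for at most a $4\delta^{1/3}$ fraction of the $w$. For those $w$, the squared error in Lemma 9 is still at most $2(\|m_w\|-1)^2+8$. Therefore
$$\mathbb E_w\bigl\|A^{(w)}|\Psi\rangle|0\rangle-|\theta_w\rangle|1\rangle\bigr\|^2=O(\delta^{1/3}).$$
Append the flag $|1\rangle$ to (4), apply the inverse of $A^{(w)}$, and apply $H^{\otimes n}$ to $w$. The result is within distance $O(\delta^{1/6})$ of $|\Psi\rangle|0\rangle|s\rangle$. The number of offline queries is
$$kL+O_\delta\bigl(\sqrt L\sqrt{kL}\bigr)=O_\delta(kL).$$

For detection, use $kL$ more offline queries to test whether all registers other than the output are in the state $|\Psi\rangle|0\rangle$. The real experiment passes with probability $1-O(\delta^{1/3})$.

For fixed $f$, the procedure applies an isometry to the $k$ online copies and then measures a projector of rank $N$. If the online function $g$ is independent of $f$, these copies are in the state $\varrho=\mathbb E_g(|g\rangle\langle g|)^{\otimes k}$. By Cauchy–Schwarz and Lemma 1, the acceptance probability is then at most
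$$\sqrt{N\operatorname{Tr}\varrho^2}\le\sqrt{N\,\mathbb E\langle g|g'\rangle^4}=O(N^{-1/2}).\qquad∎$$

### 4.3 The tradeoff

**Theorem 11.** Let $2\le k\le n$. For each of Problems 1 and 2, the least $T$ for which a $(k,T)$-algorithm succeeds with probability $2/3$ is
$$\Theta\bigl(k\,2^{n/(k+1)}\bigr),$$
with absolute implied constants. The same holds for detection with advantage $1/3$.

*Proof.* Theorem 8 gives the upper bound. If $T\ge k$, the lower bound follows from Theorem 3 and (2).

Suppose $T<k$. Padding to $k$ offline queries shows that $55^{k+1}=\Omega(N)$, so $kN^{1/(k+1)}=O(n)$. Both problems are symmetric in their two oracles. Applying Theorem 3 with the roles exchanged, after padding to $T\ge2$ if necessary, gives
$$T^3\,2^T\,k\binom{T+k}T=\Omega(N).$$
Since $k\le n$, this forces $T=\Omega(n)$. ∎

For $k=o(n/\log n)$ and $T=\operatorname{poly}(n)$, Theorem 3 bounds the advantage against the Even–Mansour cipher by $2^{-n/2+o(n)}$. For $k=\Omega(n/\log n)$, Theorem 8 breaks it with polynomially many offline queries.

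## 5 Time complexity

This section concerns Problem 1. Time is the number of two-qubit gates and oracle calls. Theorem 11 already shows that a constant number of online queries requires exponential time. For growing $k$, the computation between queries appears to be the larger cost.

### 5.1 An upper bound

**Theorem 12.** For $2\le k\le n$, Problem 1 can be solved with probability $2/3$ using $k$ online queries and time $2^{O(n/\log k)}$.

The algorithm starts from (3) and erases the transversal using a tree of lists, as in Wagner's algorithm [Wag02] and Kuperberg's collimation sieve [Kup13]. The proof is in Appendix D.

### 5.2 A random oracle from random parities

An *LPN sample* with secret $s$ and bias $\rho$ is a pair $(a,(-1)^{a\cdot s}e)$. Here $a\in\mathbb Z_2^n$ is uniform and $e$ is an independent sign with mean $\rho$.

Decoding noisy *measurement outcomes* of Simon's algorithm is equivalent to LPN [MSS21]. To handle arbitrary algorithms, we must build both *oracles* from LPN samples. We also need the online oracle to have constant degree in the labels. We achieve this by replacing the sign $(-1)^{f(x)}$ with a matrix.

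Let $\Gamma_i:=Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(m-i)}$ for $i\in[m]$. For $u\in\{\pm1\}^m$, put $\Gamma(u):=m^{-1/2}\sum_iu_i\Gamma_i$. Then
$$\Gamma(u)\Gamma(v)+\Gamma(v)\Gamma(u)=\tfrac2m\langle u,v\rangle I,\tag{5}$$
so $\Gamma(u)$ is a Hermitian unitary.

This unitary has a circuit of size $O(m)$, as in [KP22]. Conjugating $\Gamma_1$ by $m-1$ two-qubit rotations of the form $\exp(t_i\Gamma_i\Gamma_{i+1})$ gives $\Gamma(1,\dots,1)$. Conjugating by $Z$ on qubit $i$ then changes the sign of $u_i$.

Choose $a_1,\dots,a_m,a_1',\dots,a_m'\in\mathbb Z_2^n$ independently and uniformly. Define
$$u(x)_i:=(-1)^{a_i\cdot x},\qquad u'(x)_i:=(-1)^{a_i'\cdot x},\qquad W(x):=\Gamma(u(x))\otimes\Gamma(u'(x)).$$
The *parity simulator* holds $2m$ qubits, initially maximally mixed. It answers the query $|x,c\rangle$ by applying $W(x)^c$ to them.

**Lemma 13.** A $Q$-query algorithm distinguishes the parity simulator from a uniformly random Boolean function with advantage at most $64Q^4/m$.

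*Proof.* We show that the acceptance probability is a polynomial in $1/m$, following Zhandry's treatment of small-range distributions [Zha12].

Let $\operatorname{tr}$ be the normalized trace. The acceptance probability is a linear combination of the moments
$$\mathbb E\operatorname{tr}\bigl[W(x_1)\cdots W(x_r)\bigr]=\Bigl(\mathbb E\operatorname{tr}\bigl[\Gamma(u(x_1))\cdots\Gamma(u(x_r))\bigr]\Bigr)^2,\qquad r\le2Q,\tag{6}$$
with coefficients independent of $m$. For a random function it is the same combination of the moments $\mathbb E(-1)^{f(x_1)+\dots+f(x_r)}$.

For odd $r$ both moments vanish, since $Z^{\otimes m}$ anticommutes with every $\Gamma_i$. For even $r$, (5) and cyclicity of the trace give Wick's formula. It expresses the inner trace in (6) as a signed sum, over perfect matchings of $[r]$, of the products
$$\prod_{\{j,l\}\text{ matched}}\ \frac1m\sum_{i=1}^m(-1)^{a_i\cdot(x_j+x_l)}.$$
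Expand such a product and group its terms by which indices $i$ coincide. For all $m\ge1$, its expectation is a fixed polynomial in $1/m$ of degree at most $r/2$. The constant term is $\prod\delta_{x_j,x_l}$.

Wick's formula with these Kronecker deltas computes the trace of a product of anticommuting involutions, one for each value of $x$. That trace is $\pm1$ if every value occurs an even number of times, and $0$ otherwise. Its square is exactly $\mathbb E(-1)^{f(x_1)+\dots+f(x_r)}$.

The acceptance probability is thus $p(1/m)$ for a real polynomial $p$ of degree at most $d:=2Q$, and $p(0)$ is the acceptance probability for a random function.

Put $m_0:=2d^2$, and let $D$ be the maximum of $|p-\frac12|$ on $[0,1/m_0]$. Markov's polynomial inequality gives $|p'|\le m_0^2D$ on this interval. Every point of the interval is within $1/(2m_0^2)$ of some $1/m$ with $m\ge m_0$, where $0\le p\le1$. Hence $D\le\frac12+\frac D2$, so $D\le1$. For $m\ge m_0$ we get $|p(1/m)-p(0)|\le m_0^2/m=64Q^4/m$. For smaller $m$ the claim is trivial. ∎

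### 5.3 The reduction

**Theorem 14.** Suppose that Problem 1 can be solved with probability $2/3$ in time $S$ using $k\ge1$ online queries. Then there is a quantum algorithm that uses $\operatorname{poly}(S,n)$ time and classical samples and has the following property. For every $0<\rho\le1$, it finds a uniformly random LPN secret from samples of bias $\rho$ with probability at least $(\rho/10)^{4k}$.

*Proof.* Let $m:=384S^4$, and take $2m$ samples $(a_i,b_i)$ and $(a_i',b_i')$. Run the given algorithm, answering offline queries with $W(x)$ and online queries with
$$W'(x):=\Gamma(b\circ u(x))\otimes\Gamma(b'\circ u'(x)),$$
where $\circ$ is the entrywise product. Both operators act on the same $2m$ qubits. Let $p(\rho)$ be the probability that the output is $s$.

Without noise, $W'(x)=W(x+s)$. Lemma 13 therefore gives $p(1)\ge2/3-1/6=1/2$.

For every choice of labels, $W'(x)$ is unitary, and its entries have degree two in $(b,b')$. The operator $W(x)$ does not involve the labels. So the success probability has degree at most $d:=4k$ in the noise signs, and $p$ is a polynomial of degree at most $d$.

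Interpolate $p$ at the points $i\rho/d$ for $0\le i\le d$. At the point $1$, the $i$th Lagrange coefficient has absolute value at most
$$\frac{(d/\rho)^d}{i!\,(d-i)!}\le(2e/\rho)^d.$$
Since $p\ge0$ at the interpolation points,
$$\frac1{d+1}\sum_{i=0}^dp(i\rho/d)\ge\frac1{2(d+1)}\Bigl(\frac\rho{2e}\Bigr)^d\ge\Bigl(\frac\rho{10}\Bigr)^d.$$
The LPN algorithm chooses $i$ uniformly, multiplies each label by an independent sign of mean $i/d$, and runs the simulation. ∎

Candidate secrets can be checked with $O(n/\rho^2)$ further samples. Repetition therefore solves LPN with constant probability in time $\operatorname{poly}(S,n)(10/\rho)^{4k+2}$.

**Corollary 15.**

1. Suppose Problem 1 can be solved in polynomial time with $o(n)$ online queries. Then LPN with any constant bias has a quantum algorithm using time $2^{o(n)}$ and polynomial space.
2. Let $k\to\infty$ with $k=o(n/\log n)$. Suppose Problem 1 can be solved with $k$ online queries in time $2^{o(n/\log k)}$. Then LPN with bias $\min\{1/2,2^{-n/k^2}\}$ can be solved in quantum time $2^{o(n/\log k)}$.

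To our knowledge, neither conclusion is known. Existing polynomial-space algorithms take exponential time [EKM17]. At the bias in part 2, the algorithm of Blum, Kalai and Wasserman [BKW03] takes time $2^{\Theta(n/\log k)}$. In this range of $k$, the exponent in Theorem 12 is therefore optimal up to a constant factor unless the exponent of that algorithm can be improved by an unbounded factor.

## 6 Conclusions

Table 1 summarizes the bounds. Assuming the hardness of LPN as in Corollary 15, Problem 1 has two thresholds. Polynomial query complexity begins at $\Theta(n/\log n)$ online queries, and polynomial time begins at $\Theta(n)$.

| Online queries | Offline queries | Time: upper bound | Time: lower bound |
|---|---|---|---|
| $2$ | $\Theta(2^{n/3})$ | $2^{O(n)}$ | $\Omega(2^{n/3})$ |
| $n^c$, $0<c<1$ | $2^{\Theta(n^{1-c})}$ | $2^{O(n/\log n)}$ | $2^{\Omega(n/\log n)}$, conditional |
| $\Theta(n/\log n)$ | $\operatorname{poly}(n)$ | $2^{O(n/\log n)}$ | superpolynomial, conditional |
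| $O(n)$ [GRR11] | $O(n)$ | $\operatorname{poly}(n)$ | |

**Table 1.** Complexity of Problem 1. The query bounds also hold for Problem 2.

Several questions remain.

1. What is the exact exponent of the running time for constant $k$?
2. Does Theorem 14 extend to permutations? Simulating output bits separately multiplies the degree by the output length.
3. What is the tradeoff when $k$ superposition queries are combined with many classical online queries? The offline Simon algorithm [BHN+19] and the bound of [ABKM22] address the case $k=0$.

## Appendix A. Permutations as local oracles

We prove Lemma 5, starting from the following construction [Car25].

The *compressed permutation oracle* holds an injective partial function $D$, initially empty. For each $D$ undefined at $x$, let $\tilde C_x$ exchange $|D\rangle$ with the uniform superposition of the states $|D\cup\{(x,y)\}\rangle$ over $y\notin\operatorname{Im}D$. It acts as the identity on the orthogonal complement of these vectors. A forward query at $x$ applies $\tilde C_x$, adds $D(x)$ to the response register if it is defined, and applies $\tilde C_x$ again. An inverse query does the same with the two coordinates exchanged.

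**Fact** ([CM26]; in this form, [ACMT26, Theorem 2]). A $Q$-query algorithm distinguishes this oracle from forward and inverse access to a uniformly random permutation with advantage $O(Q/\sqrt N)$.

**The local oracle.** Let $\Omega:=\mathbb Z_2^n\times\mathbb Z_2^n$ with $(x,y)+s:=(x+s,y+s)$. Put
$$R_{(+,x,c)}:=\{x\}\times\mathbb Z_2^n,\qquad R_{(-,x,c)}:=\mathbb Z_2^n\times\{x\}.$$
On $\mathcal P(R_q)$, let $C_q$ exchange $1$ with $N^{-1/2}\sum_{\omega\in R_q}z_\omega$ and fix their orthogonal complement. Let $\Phi_q$ multiply each variable $z_{(v,y)}$ by $(-1)^{c\cdot(v+y)}$ and fix all monomials whose degree is not one.

Set $U_q:=C_q\Phi_qC_q$. This is a local oracle with the required behavior under shifts.

Identify $D$ with the monomial $\prod_{\omega\in D}z_\omega$. We pass through the intermediate oracle $\tilde U_q:=\tilde C_q\Phi_q\tilde C_q$ on injective partial functions, where $\tilde C_q$ is the forward or inverse version of $\tilde C_x$. Let $O$ be the true oracle for $x\mapsto P^{\pm1}(x)+x$.

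**From $O$ to $\tilde U$.** We must account for the treatment of undefined values. For $r\in\mathbb Z_2^n$, obtain $O^r$ from $O$ by omitting the phase when the answer $P^{\pm1}(x)$ equals $r$. Obtain $\tilde U^r$ from $\tilde U$ by the same change in $\Phi_q$.

Consider the two-query circuit that computes the answer $y$ into a zero register, applies $(-1)^{c\cdot(x+y)}$ unless $y=0$, and uncomputes. With a true permutation it implements $O^0$. With the compressed oracle it implements exactly $\tilde U^0$, because the two middle applications of $\tilde C_q$ cancel.

By the Fact, $O^0$ and $\tilde U^0$ can be distinguished only with advantage $O(Q/\sqrt N)$. Translating all inputs and answers by $r$ gives the same bound for $O^r$ and $\tilde U^r$.

The events that the answer equals $r$ are orthogonal for different $r$. So $\mathbb E_r\|(\tilde U-\tilde U^r)\xi\|^2\le4/N$ for every unit vector $\xi$, and likewise for $O$. A hybrid argument along the unmodified runs shows that each modification changes the acceptance probability by $O(Q/\sqrt N)$ on average over $r$. Hence $O$ and $\tilde U$ can be distinguished only with advantage $O(Q/\sqrt N)$.

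**From $\tilde U$ to $U$.** Fix the part of $D$ outside $R_q$, and suppose it has size at most $t$. On the corresponding block, $C_q$ and $\tilde C_q$ exchange $1$ with unit vectors at distance at most $\sqrt{2t/N}$ from each other. Thus $C_q-\tilde C_q$ has norm $O(\sqrt{t/N})$ on the span of injective partial functions of size at most $t$. Since
$$\tilde U_q-U_q=(\tilde C_q-C_q)\Phi_q\tilde C_q+C_q\Phi_q(\tilde C_q-C_q),$$
the $t$th query of the run with $\tilde U$ contributes error $O(\sqrt{t/N})$. Summing over $t\le Q$ gives $O(\sqrt{Q^3/N})$. ∎

## Appendix B. The norm of a merged state

We prove Lemma 7. For multi-indices on $\Omega$, put
$$a_\alpha:=\partial_z^\alpha/\sqrt{\alpha!},\qquad b_\beta:=\partial_{z'}^\beta/\sqrt{\beta!},$$
and let $\alpha^t$ denote the translate of $\alpha$ by $t$. On monomials of degree $d$ in a given set of variables,
$$\sum_{|\alpha|=i}a_\alpha^\dagger a_\alpha=\binom di,\tag{7}$$
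where $\alpha$ ranges over multi-indices supported on that set.

Define $K_{\alpha,\beta}:=\mathbb E_t\,a_{\alpha^t}b_{\beta^t}$. Let $K\xi$ be the direct sum of the vectors $K_{\alpha,\beta}\xi$ over all $(\alpha,\beta)\neq(0,0)$ with $|\alpha|,|\beta|\le k$.

### B.1 Expanding the norm

We claim that
$$\mathbb E_s\|J_s\xi\|^2\le\|\xi\|^2+\|K\xi\|^2\qquad\text{for }\xi\in\mathcal P_{T,k}.\tag{8}$$
The starting point is the identity
$$J_s^\dagger J_s=\sum_{\alpha,\beta}(a_{\alpha^s}b_\beta)^\dagger(a_{\beta^s}b_\alpha).\tag{9}$$
To verify it for $s=0$, take the matrix element of each side between the generating functions $e^{u\cdot z+v\cdot z'}$ and $e^{u'\cdot z+v'\cdot z'}$. The left side gives $e^{\langle u+v,u'+v'\rangle}$. The right side gives
$$e^{\langle u,u'\rangle+\langle v,v'\rangle}\,e^{\langle u,v'\rangle+\langle v,u'\rangle},$$
which is the same. Relabeling $z'$ gives the identity for general $s$.

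Now write $s=t+t'$ with $t,t'$ independent and uniform. In (9), replace $\alpha$ by $\alpha^{t'}$ and $\beta$ by $\beta^t$. This yields
$$\mathbb E_s\|J_s\xi\|^2=\sum_{\alpha,\beta}\langle K_{\alpha,\beta}\xi,K_{\beta,\alpha}\xi\rangle.$$
The term $(0,0)$ is $\|\xi\|^2$. A term vanishes unless $|\alpha|,|\beta|\le k$, because $\xi$ has degree at most $k$ in $z'$. Cauchy–Schwarz gives (8).

### B.2 The effect of one query

We next show that $\|K\phi\|^2\le96\eta$. The operator $K$ annihilates the initial state and commutes with the algorithm's gates. A query $U$ increases $\|K\xi\|$ by at most $\|[K,U]\xi\|$, where $U$ acts separately on each summand of $K\xi$.

Consider an offline query with label $q$. The commutator of $a_{\alpha^t}b_{\beta^t}$ with $U_q$ vanishes unless $\alpha^t$ meets $R_q$. For fixed $\alpha$ with $|\alpha|\le k$, this happens for at most $k$ values of $t$. Applying Cauchy–Schwarz in $t$ and then translating the multi-indices gives
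$$\|[K,U_q]\xi\|^2\le\frac kN\sum_{|\alpha|,|\beta|\le k}\|[a_\alpha,V_q]\,b_\beta\xi\|^2.\tag{10}$$

Split $\alpha=\alpha_0+\alpha_1$ into its parts inside and outside $R_q$. Only $\alpha_0\neq0$ contributes, so $|\alpha_1|\le k-1$. Also $[a_\alpha,V_q]=[a_{\alpha_0},V_q]a_{\alpha_1}$. For every vector $\chi$, (7) gives
$$\sum_{1\le|\alpha_0|\le k}\|a_{\alpha_0}V_q\chi\|^2\le4\|\chi\|^2,\qquad\sum_{1\le|\alpha_0|\le k}\|V_qa_{\alpha_0}\chi\|^2\le4(k+1)\|\chi\|^2.$$
The first bound holds because $V_q\chi$ has degree at most one in $R_q$. For the second, a component of degree $d$ in $R_q$ contributes only when $|\alpha_0|\in\{d-1,d\}$. The corresponding binomial coefficients, subject to $|\alpha_0|\le k$, sum to at most $k+1$.

It follows that $\sum_{\alpha_0}\|[a_{\alpha_0},V_q]\chi\|^2\le24k\|\chi\|^2$. Apply this to $\chi=a_{\alpha_1}b_\beta\xi$, and use (7) to sum over $\alpha_1$ and $\beta$. Then (10) becomes
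$$\|[K,U_q]\xi\|^2\le\frac{24k^22^k}N\sum_{i\le k-1}\binom Ti\,\|\xi\|^2\le\frac{24k^22^k}N\cdot\frac{kB}T\,\|\xi\|^2.$$

For an online query, exchange the roles of $a$ and $b$. The factor $kB/T$ is then replaced by $\sum_{i\le k}\binom Ti\le B$. Different labels $q$ are orthogonal, so adding the contributions of all queries gives
$$\|K\phi\|\le\sqrt{24k^22^kB/N}\,\bigl(\sqrt{kT}+k\bigr)\le\sqrt{96\eta}.$$
Finally $\|K\Pi\phi\|\le\|K\phi\|$, so Lemma 7 follows from (8). ∎

## Appendix C. Amplification with inexact reflections

We prove Lemma 9.

### C.1 Reflecting about the array

For each register, consider the projector onto the orthogonal complement of $|f\rangle$. These projectors commute, and each joint eigenspace determines a string of $kL$ bits. The all-zero string corresponds to $|\Psi\rangle$.

A coherent query to this string costs two offline queries. We swap out the selected register, undo the preparation of $|f\rangle$, test for zero, and restore the register.

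Run Grover search on the string with one-sided error $\zeta^2/4$ [BBHT98]. Apply a minus sign if it finds a $1$, and uncompute the search. This uses $O(\sqrt{kL}\log(1/\zeta))$ queries. It fixes $|\Psi\rangle$ exactly, and it sends each $\xi\perp\Psi$ to within $\zeta\|\xi\|$ of $-\xi$.

We can include further qubits in the reflection at no cost. If they are not all zero, we apply a minus sign in place of the procedure above.

### C.2 The recursion

Let $\Pi$ project onto flag $1$, and put $\zeta_i:=2^{-i}\epsilon$. Let $\mathsf R_i$ be the reflection above, with error $\zeta_i$ and fresh ancillas, about the state $|\Psi\rangle|0\cdots0\rangle$. The zeros include the flag and the ancillas of all earlier levels. Define
$$A_i:=A_{i-1}\mathsf R_iA_{i-1}^\dagger(I-2\Pi)A_{i-1},\qquad A:=A_h.$$
The query cost is
$$\sum_{i=1}^h3^{h-i}\,O\bigl(\sqrt{kL}\,(i+\log(1/\epsilon))\bigr)=O\bigl(3^h\sqrt{kL}\log(1/\epsilon)\bigr).$$

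Put $v_i:=A_i|\Psi\rangle|0\cdots0\rangle$ and $g_i:=\Pi v_i$. The component of $(I-2\Pi)v_{i-1}$ orthogonal to $v_{i-1}$ has norm at most $2\|g_{i-1}\|$. Only this component is affected by the error of $\mathsf R_i$. Hence
$$\bigl\|g_i-(3-4\|g_{i-1}\|^2)g_{i-1}\bigr\|\le2\zeta_i\|g_{i-1}\|.\tag{11}$$
The map $g\mapsto(3-4\|g\|^2)g$ is $3$-Lipschitz on the ball of radius $1/\sqrt2$. Indeed, its real derivative is symmetric, with eigenvalues $3-4\|g\|^2$ and $3-12\|g\|^2$.

Let $\bar g:=|m\rangle|1\rangle/\|m\|$. The vectors $\sin(3^i\vartheta)\bar g$ satisfy (11) with zero error. Put
$$d_i:=3^{h-i}\|g_i-\sin(3^i\vartheta)\bar g\|,$$
so that $d_0\le\pi\epsilon/2$. If $d_{i-1}\le1/2$, then $\|g_{i-1}\|\le\frac12+\frac16<1/\sqrt2$ and $3^{h-i}\|g_{i-1}\|\le1$. In that case (11) gives $d_i\le d_{i-1}+2\zeta_i$.

By induction, $d_i\le4\epsilon\le1/2$ for all $i\le h$. Therefore $\operatorname{Re}\langle\bar g,v_h\rangle\ge1-4\epsilon$, and so $\|v_h-\bar g\|\le\sqrt{8\epsilon}$. Since $\bar g$ is within $\epsilon$ of $|m\rangle|1\rangle$, the lemma follows. ∎

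## Appendix D. Erasing the transversal with a tree of lists

We prove Theorem 12. If $k<8$, read the whole truth table and implement the two-query measurement of [CKOR13]. This takes time $2^{O(n)}$ and succeeds with probability $1-o(1)$.

Otherwise decrease $k$ to the largest power of two not exceeding $\min\{k,\sqrt n\}$. This changes $\log k$ by at most a constant factor. Write $k=2^h$, where $h\ge3$, and put $b:=\lceil n/h\rceil$. Divide the $n$ coordinates into $h$ blocks of size $b$ or $b-1$. For a small constant $\delta$, let $L:=\lceil k2^b/\delta\rceil$.

Prepare (3) with this value of $L$, and measure $y$. The remaining state is
$$L^{-k/2}\sum_j(-1)^{s\cdot\sigma_j(y)}|j\rangle.$$
Averaged over $f$, the distribution of $y$ is within $O((kL)^2/N)=o(1)$ of uniform. Indeed, $r$ copies of a random binary phase state are within trace distance $O(r^2/N)$ of $r$ copies of a Haar-random state [BS19]. Measuring the latter gives each tuple of distinct outcomes with probability $1/(N(N+1)\cdots(N+r-1))$. The rest of the algorithm does not use $f$, so we may assume that $y$ is uniform.

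### D.1 Signatures

View the rows as the leaves of a complete binary tree of height $h$. For a node $v$ at height $i\ge1$, let $c_v(j)$ be the $i$th block of the sum of the entries that $j$ selects below $v$. Call $c(j):=(c_v(j))_v$ the *signature* of $j$, and let $\mathcal C$ be the binary vector space containing it. Adding the components at each height recovers $\sigma_j(y)$. Thus $\sigma_j(y)=\Lambda c(j)$ for a fixed surjective linear map $\Lambda$.

Suppose that $j$ and $j'$ differ exactly on a set $X$ of leaves. The differences $c_v(j)+c_v(j')$ at the ancestors of $X$ are independent and uniform. This is because different heights use different blocks, while nodes of equal height use disjoint rows. At the other internal nodes the difference is zero, and there are at most $k-|X|$ such nodes. For independent uniform $j,j'$, it follows that
$$|\mathcal C|\,\Pr[c(j)=c(j')]\le\sum_X(2^b/L)^{k-|X|}=(1+2^b/L)^k\le e^\delta.\tag{12}$$
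Let $\nu_y$ be the distribution of $c(j)$ given $y$. By (12), its expected $\chi^2$-distance from uniform is $O(\delta)$.

### D.2 Enumeration

Given $c$, we list all transversals with signature $c$ from the leaves upward. At each internal node, try all pairs from the two child lists and retain those consistent with $c_v$.

Let $c=c(j)$ for a uniform $j$. Applying (12) to a subtree with $d$ leaves shows that the list at its root has expected size at most
$$e^\delta L^d\,2^{-(b-1)(d-1)}=2^{O(b+k\log k)}.$$
Abort if a list exceeds $k/\delta$ times this bound. By Markov's inequality, the signatures that cause an abort have expected total weight $O(\delta)$.

For every other signature, reversibly replace $j$ by $c(j)$ and the rank of $j$ in the final list. The phase depends only on $c(j)$. So, for each $c$, the rank register holds a uniform superposition of known length, which we unprepare. Up to expected squared error $O(\delta)$, the state is now
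$$\sum_c\sqrt{\nu_y(c)}\,(-1)^{s\cdot\Lambda c}|c\rangle.$$
A Hadamard transform returns $\Lambda^{\mathsf T}s$ with probability $1-O(\delta)$. This determines $s$, since $\Lambda$ is surjective. The running time is $2^{O(b+k\log k)}$, which is $2^{O(n/\log k)}$ because $k\le\sqrt n$. ∎
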